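\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf Limits of Guaranteed Performance Bounds in Leader-follower Control with Linear IQC-Constrained Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how closely a guaranteed cost can approach the true worst-case cost, from a given initial state, of a leader-follower network whose $N$ followers interact through one uncertain causal linear operator satisfying an integral quadratic constraint (IQC). For a protocol with scaled loop gain $\mu<1$, a linear matrix inequality gives this cost within a factor $1+(N-1)^2(1+\mu)/(1-\mu)$. An example shows that its loss can be of order $1/(1-\mu)$. We then fix any graph that satisfies an explicit spectral condition, such as a chain of three followers pinned at one end, and take the agent model and the protocol as input. Approximating the cost within $2^{L^{1-\epsilon}}$, where $L$ is the input length, or within $(1-\mu)^{-1/200}$, is shown to be PSPACE-hard. On a particular graph with five followers, the first of these lower bounds also holds for the optimal cost over all robustly stabilizing protocol gains.
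\end{abstract}

\section{Introduction}

Agents that are to track a leader often act on one another physically, through dynamics that are only partly known. Cheng and Ugrinovskii \cite{CU13} modelled this interaction by a single linear operator, repeated on all edges and constrained by an integral quadratic constraint (IQC). Their linear matrix inequalities (LMIs) produce a consensus protocol and an upper bound on its worst-case quadratic cost. The method was extended in \cite{CU15}, where the bound is also minimized numerically. Similar bounds for uncoupled agents appear in \cite{JTC}. These design conditions are sufficient only, and they leave open how far the bound is from the true cost.

Classical results suggest that better multipliers might close the gap. The scaled small gain test is exact for stability under structured time-varying uncertainty \cite{Sh,MT}. The S-procedure also gives the exact cost from a given initial state when the IQCs are imposed over an infinite horizon \cite{Ya,MT,PUS}. It is known from robust $H_2$ analysis, however, that such bounds can be conservative for causal operators \cite{PF,SAPT}. The closest hardness results that we know of establish NP-hardness for time-invariant structured uncertainty \cite{BYDM,TO} and for static output feedback \cite{Lo,ACNT}. In those problems stability or stabilizability is already hard to decide.

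In this paper robust stability is easy to certify, and the difficulty lies in the cost. The linearity assumption of \cite{CU13} forces the IQC to hold at every time and for every linear combination of edge signals. We show that three followers can use these running constraints to encode a polynomial space computation. The encoding relies on a feature emphasized in \cite{CU13}: the modes of the network remain coupled when only some followers observe the leader.

The main contribution is a pair of lower bounds. On every fixed graph satisfying Assumption~\ref{A2} below, including the graph of the example in \cite{CU13}, the worst-case cost of a given protocol from a given initial state is PSPACE-hard to approximate within an almost exponential factor. On one graph with five followers, the same holds for the optimal cost over all robustly stabilizing gains. In both results the agent dimension grows and the stability margin is small. A small margin is necessary: we prove that, on a fixed graph, one LMI loses at most a factor proportional to the inverse margin.

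Section II sets up the problem and two auxiliary constructions. Section III proves the upper and lower bounds. Section IV gives an example with third order agents, and Section V concludes.

\section{Problem Formulation and Preliminaries}

We write $|\cdot|$ for Euclidean and spectral norms, $\|\cdot\|_t$ for the norm of $L_2[0,t]$, and $\|\cdot\|$ for the norm of $L_2[0,\infty)$ and its operator norm. The first coordinate of a vector $x$ is $x^{(1)}$. Positive constants $c,C$ depend only on the graph and may change from line to line.

\subsection{Graph theory}

The $N\ge2$ followers form a simple connected undirected graph with neighbor sets $N_i$ and Laplacian $\cL=DD'$, where $D\in\Re^{N\times(N-1)}$. The pinning matrix is $G=\diag[g_i]\ne0$ with $g_i\in\{0,1\}$. The matrix $H=\cL+G$ is positive definite. Let $\lambda_i$ be its eigenvalues, in any order, and $v_i$ corresponding orthonormal eigenvectors. The numbers $f_{i,j}=v_i'Gv_j$ are the modal coupling coefficients of \cite{CU13}.

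\begin{assumption}\label{A2}
The matrix $H$ has simple eigenvalues $\lambda_1,\lambda_2$ such that $f_{1,2}\neq0$ and $\mathbf 1\notin\mathrm{span}(v_1,v_2)$.
\end{assumption}

This is needed only for the hardness results. It holds for every chain of $N\geq3$ followers pinned only at its first node. There $H$ is irreducible and tridiagonal, so its eigenvalues are simple and $v_i^{(1)}\neq0$ for all $i$. Moreover $f_{i,j}=v_i^{(1)}v_j^{(1)}$ and $\lambda_i\mathbf 1'v_i=v_i^{(1)}$.

\subsection{Problem Formulation}

Following \cite{CU13}, let the leader obey $\dot x_0=Ax_0$ in $\Re^n$, and let
\[
\dot x_i=Ax_i+B_1u_i+B_2\sum_{j\in N_i}\varphi(x_j-x_i),\qquad
u_i=-K\Big\{\sum_{j\in N_i}(x_j-x_i)+g_i(x_0-x_i)\Big\}.
\]

\begin{assumption}\label{A1}
The operator $\varphi$ is linear and causal on $L_{2e}$, and there are $d>0$ and $t_l\to\infty$ such that $\|\varphi v\|_{t_l}^2\le\|v\|_{t_l}^2+d$ for all $l$ and $v$. These operators form the class $\Xi_0$.
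\end{assumption}

With $\cA=I\otimes A+H\otimes B_1K$, the errors $e_i=x_0-x_i$ satisfy
\begin{equation}\label{loop}
\dot e=\cA e-(D\otimes B_2)\xi,\qquad y=(D'\otimes I)e,\qquad \xi_i=\varphi y_i .
\end{equation}
We write $y=y^0+M\xi$, where $y^0$ is the free response. For given $Q,R>0$, the cost of \cite{CU13} is
\[
\cJ=\int_0^\infty\big(e'(H\otimes Q)e+u'(I\otimes R)u\big)dt=\|\cC e\|^2,\qquad \cC'\cC=H\otimes Q+H^2\otimes K'RK .
\]
A gain $K$ is \emph{robustly stabilizing} if $\cA$ is Hurwitz and $I-M(I\otimes\varphi)$ has a bounded causal inverse on $L_2$ for every $\varphi\in\Xi_0$. For Hurwitz $\cA$, define
\[
\mu=\mu(K)=\inf_{X>0}\|(X^{1/2}\otimes I)M(X^{-1/2}\otimes I)\|,
\]
and put $\mu=\infty$ otherwise. By Lemma~\ref{L1} below and the small gain theorem, $\mu<1$ implies that $K$ is robustly stabilizing.

\begin{problem}\label{P1}
For a fixed graph and given $A,B_1,B_2,Q,R,e(0)$, approximate
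\[
\cJ^*(K)=\sup_{\Xi_0}\cJ\quad\text{for a given }K,\qquad\text{or}\qquad
\cJ_{\rm opt}=\inf\{\cJ^*(K):K\text{ robustly stabilizing}\}.
\]
\end{problem}

To approximate $J$ within a factor $\rho$ means to return a number in $[J,\rho J]$.

Given signals $y_i,\xi_i$, let $E(t)$ be the symmetric matrix with entries
\[
E_{ij}(t)=\int_0^t(y_i'y_j-\xi_i'\xi_j)\,ds .
\]

\begin{lemma}\label{L1}
(a) Every $\varphi\in\Xi_0$ satisfies $\|\varphi v\|_t\le\|v\|_t$ for all $t$ and $v$. Hence $\xi_i=\varphi y_i$ implies $E(t)\ge0$ for all $t$.

(b) Let $y_i,\xi_i$ be continuous, with $\xi=0$ on $[0,1]$ and $E(t)>0$ for $t\ge1$. Then some $\varphi\in\Xi_0$ satisfies $\varphi y_i=\xi_i$ for all $i$.
\end{lemma}

Part (b) is an interpolation statement of the kind used in model validation \cite{PKTKN}.

\begin{proof}
(a) Truncate $v$ after time $t$, multiply it by $\alpha$, apply the IQC at some $t_l\geq t$, and let $\alpha\to\infty$. For the second claim, apply the result to linear combinations of the $y_i$.

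(b) Let $Y$ and $U$ have columns $y_i$ and $\xi_i$. Define $\varphi v=0$ on $[0,1]$ and $\varphi v=UE^{-1}p$ afterwards, where $\dot p=Y'v-U'\varphi v$ and $p(0)=0$. For $v=y_i$, the state $p$ is the $i$th column of $E$, so $\varphi y_i=\xi_i$. For any $v$, Bessel's inequality gives $p(1)'E(1)^{-1}p(1)\le\int_0^1|v|^2$, and for $t>1$,
\[
\tfrac{d}{dt}\,p'E^{-1}p=|v|^2-|\varphi v|^2-|v-YE^{-1}p|^2 .
\]
Integration gives $\|\varphi v\|_t\le\|v\|_t$.
\end{proof}

\subsection{Associated Path Problem}

A \emph{connectivity instance} consists of a 3-CNF formula and two satisfying assignments $b^+,b^-\in\{\pm1\}^k$. It is \emph{connected} if $b^+$ can be changed into $b^-$ one variable at a time through satisfying assignments. Deciding this is PSPACE-complete \cite[Theorem~2.9 and Section~3.3]{GKMP}. Encoding such problems as continuous motions is familiar from motion planning \cite{HD}. Here we need an encoding that tolerates errors and has only one quadratic constraint. We obtain it by giving each equation its own frequency.

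\begin{lemma}\label{L2}
There is an absolute constant $c_0$ with the following property. Given a connectivity instance of length $\ell$ and an integer $\Lambda\ge2^{c_0\ell}$, put
\[
\delta=\Lambda^{-84},\qquad \tau=8\Lambda^{40}.
\]
In time polynomial in $\ell$ and $\log\Lambda$, one can compute rational $m\times m$ matrices $S=-S'$ and $\Omega=\Omega'$, with $m\le\mathrm{poly}(\ell)$, $|S|\le\Lambda$ and $|\Omega|\le1/4$, such that:

(a) If the instance is connected, some Lipschitz function $x$ on $[0,\infty)$ satisfies $x^{(1)}\equiv1$, $|x|\le2$, $x'\Omega x\equiv0$ and $|\dot x-Sx|^2\le\delta$ almost everywhere.

(b) The instance is connected if some absolutely continuous $x$ on $[0,\tau]$ satisfies
\[
x^{(1)}(0)=1,\quad |x(0)|\le\Lambda,\quad \|\dot x-Sx\|_\tau\le\Lambda\sqrt{\tau\delta},\quad
\Big|\int_Ix'\Omega x\Big|\le\Lambda^3\sqrt{\tau\delta}
\]
for all intervals $I\subset[0,\tau]$ of length at most $2\pi$.
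\end{lemma}

\begin{proof}
Delete tautological clauses, and repeat literals so that every clause has three. Introduce real unknowns $p_1,p_2,p_3,b_i,\alpha_\pm,\beta_\pm$ and the equations
\[
p_1^2=p_3,\quad p_2^2=1-p_3,\quad \alpha_\pm(b_i-b_i^\pm)=0,\quad \beta_\pm^2=\alpha_\pm+\tfrac12\mp p_1 .
\]
For each clause $(b_i=s_1)\vee(b_j=s_2)\vee(b_l=s_3)$, add a new unknown $z$ and the equations
\[
(b_i-s_1)(b_j-s_2)=z,\qquad z(b_l-s_3)=0 .
\]
Number all these equations as $l_{1j}l_{2j}=l_{3j}$, $1\le j\le n_0$, with $l_{ij}$ affine. Make the $l_{ij}$ linear by multiplying their constant terms by a new real unknown $\rho_0$. Add complex unknowns $\rho_1,\dots,\rho_{4n_0},\psi_1,\dots,\psi_{n_0}$, and define
\begin{align*}
q_0&=|\rho_1|^2-\rho_0^2,& q_{2a}&=\rho_{a+1}\rho_{a-1}-\rho_a^2\quad(1\le a<4n_0),\\
q_{4j-1}&=\rho_2\psi_j-\rho_{4j-1}l_{1j},& q_{4j-3}&=\psi_jl_{2j}-\rho_{4j-3}l_{3j}\quad(1\le j\le n_0).
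\end{align*}
Let $x$ list $\rho_0,p_1,p_2$, followed by $\Lambda^{-3}$ times all remaining real coordinates. Define $\Omega$ by $x'\Omega x=\Lambda^{-7}\,\mathrm{Re}\sum_fq_f$. Let $S_0$ generate the rotations $\rho_a\mapsto\ee^{\ii at}\rho_a$ and $\psi_j\mapsto\ee^{\ii(4j-3)t}\psi_j$, with the other unknowns fixed. Then
\begin{equation}\label{freq}
q_f(\ee^{S_0t}x)=\ee^{\ii ft}q_f(x).
\end{equation}
Let $S$ in addition rotate $(p_1,p_2)$ at frequency $\nu=\Lambda^{-40}$. The norm bounds hold when $c_0$ is large.

(a) Take $\rho_0=1$ and $(p_1,p_2)=(\cos\nu t,\sin\nu t)$. Put $b=b^\pm$ when $\pm p_1\ge1/4$. In between, let $b$ follow a connecting path of fewer than $2^k$ hypercube edges, at constant speed with respect to $p_1$. Along each edge, every clause keeps a true literal. Put $\alpha_\pm=\max(\pm p_1-1/4,0)$, and solve for $p_3$, the clause unknowns and $\beta_\pm\ge1/2$. Finally let $\rho_a=\ee^{\ii at}$ and $\psi_j=\rho_{4j-3}l_{1j}$. All $q_f$ vanish. Apart from the rotations $\ee^{S_0t}$, the vector of unknowns is a function of $\nu t$ whose size and Lipschitz constant are at most $\Lambda$. Hence $|x|\le2$ and $|\dot x-Sx|\le\Lambda^{-2}\nu=\sqrt\delta$.

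(b) Since $S$ and $S_0$ are skew-symmetric,
\begin{equation}\label{drift}
|x(t)-\ee^{St}x(0)|\le8/\Lambda,\qquad |x(t)|\le2\Lambda\qquad(t\le\tau),
\end{equation}
and $|x(t+s)-\ee^{S_0s}x(t)|\le\Lambda^{-20}$ for $t\le2\pi/\nu$ and $s\le2\pi$. By (\ref{freq}) and the last hypothesis, the trigonometric polynomial $s\mapsto\mathrm{Re}\sum_fq_f(x(t))\ee^{\ii fs}$ has integral at most $10\Lambda^{-12}$ in modulus over each $[0,s]\subset[0,2\pi]$. Its frequencies are distinct and $q_0$ is real. Computing its Fourier coefficients by parts gives $|q_f(x(t))|\le\Lambda^{-11}$.

Divide all unknowns by $\rho_0(t)$, which is within $8/\Lambda$ of $1$. They are then at most $3\Lambda^4$ in modulus, and $|q_f|\le2\Lambda^{-11}$. Let $\vartheta=\rho_1/|\rho_1|$. The bound on $q_0$ gives $|\rho_1-\vartheta|\le2\Lambda^{-11}$. As long as the $|\rho_a|$ exceed $1/2$, consecutive ratios $\rho_{a+1}/\rho_a$ differ by at most $8\Lambda^{-11}$. By induction, $|\rho_a-\vartheta^a|\le\Lambda^{-10}$ for all $a$. Now $q_{4j-1}$ gives $\psi_j=\vartheta^{4j-3}l_{1j}+O(\Lambda^{-6})$, and $q_{4j-3}$ gives
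\[
|l_{1j}l_{2j}-l_{3j}|=O(\Lambda^{-2})\le1/20\qquad(0\le t\le2\pi/\nu).
\]

Consequently every clause contains a variable within $1/2$ of its satisfying value. Otherwise $|z|>1/5$ and $|z(b_l-s_3)|>1/10$. Let $\mathcal F(t)$ be the subcube of assignments that agree with the sign of $b_i(t)$ whenever $|b_i(t)|\ge1/2$. All its members satisfy the formula. By uniform continuity, the subcubes at sufficiently close times intersect, so all of them lie in one connected component.

Finally, $p_1(0)^2+p_2(0)^2\ge0.9$. By (\ref{drift}), for each sign there is a time in $[0,2\pi/\nu]$ at which $\pm p_1\ge3/4$. At that time $\alpha_\pm\ge1/5$, so $|b_i-b_i^\pm|\le1/4$ for all $i$, and $\mathcal F(t)=\{b^\pm\}$.
\end{proof}

\subsection{Associated Two-Channel System}

We next build a nearly lossless system that swaps two signals. Its losses force a large signal to follow $\dot x\approx Sx$, and the energy balance of each channel forces $x'\Omega x\approx0$.

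Let $\kappa\in(0,1)$ depend only on the graph, and take $\Lambda$ sufficiently large for that graph. Put
\[
\beta=\frac{1+\kappa^2}{1-\kappa^2},\quad \tilde\Omega=\Omega+\frac{\beta\delta}{2}I,\quad
W=\begin{bmatrix}I+\tilde\Omega&0\\0&I-\tilde\Omega\end{bmatrix},\quad
Z=\frac{2}{1-\kappa^2}\begin{bmatrix}0&-\kappa I\\I&0\end{bmatrix}.
\]
For inputs $\xi_1,\xi_2$ with values in $\Re^{2m}$, define
\begin{gather*}
\chi_i=(\chi_{i1},\chi_{i2})=W^{-1}\xi_i,\qquad r_i=\chi_i-w_i,\qquad \dot w_i=(I_2\otimes S)w_i+r_i,\quad w_i(0)=0,\\
\sigma_1=W^{-1}(\chi_2+r_2-Z\chi_1),\qquad \sigma_2=W^{-1}(\chi_1+r_1-\kappa Z\chi_2).
\end{gather*}
Since $\chi_i'r_i=|r_i|^2+\frac12\frac d{dt}|w_i|^2$, we have $\|r_i\|_t\le\|\chi_i\|_t$. Hence $\|\sigma\|_t\le k_0\|\xi\|_t$ for an integer $k_0\ge2$ depending only on $\kappa$. Set
\[
M_0\xi=(1+k_0^2\delta^2)^{-1}(\xi_2-\delta\sigma_1,\ \xi_1-\delta\sigma_2).
\]
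This has the form
\begin{equation}\label{form}
M_0=\Sigma_1\otimes F_1+\Sigma_2\otimes F_2,\qquad
\Sigma_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad \Sigma_2=\begin{bmatrix}1&0\\0&\kappa\end{bmatrix},
\end{equation}
where $F_1,F_2$ are stable proper transfer functions of gain at most $C$. From $\chi_2'(Z+\kappa Z')\chi_1=2\chi_{22}'\chi_{11}$ we obtain
\begin{gather*}
\xi_2'\sigma_1+\xi_1'\sigma_2=\varrho^2+\tfrac12\tfrac d{dt}(|w_1|^2+|w_2|^2),\\
\varrho^2=|\chi_{11}-\chi_{22}|^2+|\chi_{12}|^2+|\chi_{21}|^2+|r_1|^2+|r_2|^2 .
\end{gather*}
Expanding the square therefore gives
\begin{equation}\label{loss}
\|M_0\xi\|_t^2\le(1-\delta^2)\|\xi\|_t^2-\delta\|\varrho\|_t^2 .
\end{equation}
With $\mathbf f=(1,0,\dots,0)'\in\Re^m$, take the free response
\[
\bar y^0_1=\ee^{-\delta t}W^{-1}(0,\mathbf f),\qquad \bar y^0_2=\ee^{-\delta t}W^{-1}(\mathbf f,0).
\]
Also let $h=\delta^7$ and $\Theta(s)=(1+hs)^{-N-1}$.

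\begin{lemma}\label{L3}
(a) If the instance is connected, then for some $\varphi\in\Xi_0$ the solution of $y=\bar y^0+M_0\Theta\xi$, $\xi_i=\varphi y_i$, satisfies $\|y\|^2\ge c\delta^{-5}$.

(b) Suppose the instance is not connected. If $\xi\in L_2$ and $y=\bar y^0+M_0\xi$ satisfy $E_{ii}(t)\ge-3\tr E(t)$ for $i=1,2$ and all $t$, then $\|y\|^2\le C\delta^{-5}/\Lambda$.
\end{lemma}

\begin{proof}
(a) For a small constant $c_1$, let $a(t)=c_1\,\mathrm{dist}(t,\Re\setminus[1,1+2/\delta])^2$. Let $x$ be $a$ times the function in Lemma~\ref{L2}(a), and take $\xi_1=W(x,0)$ and $\xi_2=W(0,x)$. Then $r_1=(r,0)$ and $r_2=(0,r)$, where $\dot r=(S-I)r+\dot x-Sx$, and
\[
\sigma_1=W^{-1}(0,r-\beta x),\qquad \sigma_2=W^{-1}(r+\beta x,0).
\]
First omit $\Theta$. The block structure gives $E_{12}=0$. Also $|\xi_1|^2-|\xi_2|^2=4x'\tilde\Omega x=2\beta\delta|x|^2$, which cancels the terms of order $\delta$ containing $\beta$ in both $E_{11}$ and $E_{22}$. Bounding the cross term between $\bar y_i^0$ and $\delta\sigma_i$ by Young's inequality, we find
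\[
E_{ii}(t)\ge\tfrac12\|\bar y_i^0\|_t^2+\ee^{-3}\int_0^ta-2\delta\int_0^tx'r-C\delta^2\|x\|_t^2 .
\]
Since $\frac d{dt}|r|^2+|r|^2\le|\dot x-Sx|^2$,
\[
\int_0^tx'r=\|r\|_t^2+\tfrac12|x(t)-r(t)|^2\le\|\dot x-Sx\|_t^2+|x(t)|^2\le8\int_0^t(\dot a^2+\delta a^2+a|\dot a|).
\]
Now $\dot a^2=4c_1a$, $\delta|\dot a|\le2c_1$ and $\delta^2a\le c_1$. Thus the two subtracted terms total at most $Cc_1\int_0^ta$. For small $c_1$ we obtain $E(t)\ge cI$ for all $t\ge1$.

Next, $\|\Theta\xi-\xi\|\le(N+1)h\|\dot\xi\|\le Ch\Lambda\delta^{-5/2}$. Restoring $\Theta$ therefore changes $E(t)$ by at most $Ch\Lambda\delta^{-5}\le C\delta$. Lemma~\ref{L1}(b) supplies $\varphi$, and $\|y\|^2\ge\|\xi\|^2\ge c\delta^{-5}$.

(b) The hypothesis gives $\tr E\ge0$ and $|E_{11}|\le4\tr E$. By (\ref{loss}),
\begin{equation}\label{budget}
\tr E(t)+\delta^2\|\xi\|_t^2+\delta\|\varrho\|_t^2\le\|\bar y^0\|^2+2\int_0^t(\bar y^0)'M_0\xi .
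\end{equation}
Since $\|\bar y^0\|^2\le C/\delta$, it follows that $\|\xi\|^2\le C\delta^{-5}$, $\|\varrho\|^2\le C\delta^{-4}$ and $|E_{11}(t)|\le C\delta^{-3}$.

Let $x$ consist of the first $m$ coordinates of $\delta^2w_1$, so that $\|x\|^2\le C/\delta$. Up to signals of $L_2$ norm at most $C$, we have $\dot x=Sx$ and
\[
\delta^2\xi_1=\delta^2(M_0\xi)_2=W(x,0),\qquad \delta^2y_1=\delta^2(M_0\xi)_1=W(0,x).
\]
This remains true with $\Omega$ in place of $\tilde\Omega$ in $W$. Substitute these expressions into $\dot E_{11}=|y_1|^2-|\xi_1|^2$. We obtain a function $\eta\ge0$ with $\|\eta\|\le C$ such that, for all bounded intervals $I$,
\begin{equation}\label{approx}
|\dot x-Sx|\le\eta,\qquad \Big|\int_Ix'\Omega x\Big|\le C\delta+\int_I\eta(|x|+\eta).
\end{equation}
Substituting them into (\ref{budget}) gives
\begin{equation}\label{avg}
\delta^5\|y\|^2\le8\int_0^\infty\delta\ee^{-\delta t}x^{(1)}(t)\,dt+C\sqrt\delta .
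\end{equation}

Define
\[
\Phi(t)=1+|x(t)|^2+\frac1{\tau\delta}\int_t^{t+\tau}\eta^2,\qquad\text{so that}\qquad\int_0^\infty\delta\ee^{-\delta t}\Phi(t)\,dt\le C .
\]
We claim that $x^{(1)}\le\Phi/\Lambda$ everywhere. If this fails at $t_0$, then $x^{(1)}(t_0)>\sqrt{\Phi(t_0)}/\Lambda$. The function $x(t_0+\cdot)/x^{(1)}(t_0)$ then satisfies the first three conditions of Lemma~\ref{L2}(b), and hence (\ref{drift}). By (\ref{approx}), the integral in the fourth condition is at most
\[
C\Lambda^2\big(\delta+\sqrt{\tau\delta}+\tau\delta\big)\le\Lambda^3\sqrt{\tau\delta}.
\]
The instance would thus be connected. This proves the claim, and (\ref{avg}) gives the result.
\end{proof}

\section{The Main Results}

We begin with what one LMI can achieve. Let $\bar\cJ(K)$ be the infimum of $e(0)'Pe(0)$ over $P=P'$ and $X\ge0$ such that
\begin{equation}\label{LMI}
\begin{bmatrix}\cA'P+P\cA+\cC'\cC+DXD'\otimes I&-P(D\otimes B_2)\\-(D\otimes B_2)'P&-X\otimes I\end{bmatrix}\le0 .
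\end{equation}
The certificates of \cite{CU13} are special cases. In the notation of that paper, take $P=I\otimes Y^{-1}$ and $X=(D'X_0^{-1}D)^{-1}$, where $X_0=\sum_i(\pi_i+\sum_{j\ne i}\theta_j)v_iv_i'$. Then (\ref{LMI}) follows from their dissipation inequality by minimizing over the uncertainty inputs that produce a given $\xi$. Hence their bounds are at least $\bar\cJ(K)$. Since $Q>0$, their gains also have $\mu<1$.

\begin{theorem}\label{T1}
Suppose $\mu(K)<1$. Then $\bar\cJ(K)$ is the supremum of $\cJ$ over the $L_2$ solutions of (\ref{loop}) when $\varphi$ ranges over all linear contractions of $L_2$, causal or not. Furthermore,
\begin{equation}\label{ratio}
\cJ^*(K)\le\bar\cJ(K)\le\Big(1+(N-1)^2\,\frac{1+\mu}{1-\mu}\Big)\cJ^*(K).
\end{equation}
\end{theorem}

The first assertion is the lossless S-procedure of \cite{Ya,MT} with a matrix multiplier. The new part is the right inequality in (\ref{ratio}).

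\begin{proof}
For a contraction $\Delta$, the operator $\hat\Delta=I\otimes\Delta$ commutes with the scalings. So $\hat\Delta M$ has spectral radius at most $\mu$, and $(I-\hat\Delta M)^{-1}$ is bounded uniformly in $\Delta$. Let $\cJ_{\rm nc}$ be the supremum in the statement. Integrating (\ref{LMI}) gives $\cJ^*\le\cJ_{\rm nc}\le\bar\cJ$.

For the converse, regard $\cJ$ and $E=E(\infty)$ as quadratic functions of $\xi\in L_2$. Their joint range has convex closure. Indeed, add to $\theta\xi_a+(1-\theta)\xi_b$ a delayed copy of $\sqrt{\theta(1-\theta)}(\xi_a-\xi_b)$, and let the delay tend to infinity.

Fix $J>\cJ_{\rm nc}$. If $E\ge-\epsilon I$, the map $(\sum a_iy_i,\sqrt\epsilon a)\mapsto\sum a_i\xi_i$ is contractive. Hence $\|\xi_i-\Delta y_i\|\le\sqrt\epsilon$ for some contraction $\Delta$, and $\xi$ is within $O(\sqrt\epsilon)$ of the solution for $\Delta$. For small $\epsilon$, the joint range therefore misses the open convex set $\{\cJ>J,\ E>-\epsilon I\}$. Separation gives $a_0\ge0$ and $X\ge0$, not both zero, with
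\[
a_0\cJ+\tr XE\le a_0J-\epsilon\tr X\qquad\text{for all }\xi .
\]
Taking $\xi=0$ shows that $a_0>0$, so let $a_0=1$. Add to $X$ a small multiple of a scaling for which the loop gain is below one. The left side becomes uniformly concave, and its supremum increases arbitrarily little. By linear-quadratic theory \cite{Wi}, the supremum of such a functional is $e(0)'Pe(0)$, where $P$ satisfies the dissipation inequality (\ref{LMI}). Thus $\bar\cJ=\cJ_{\rm nc}$.

Now fix $\Delta$ and its solution $y$. Composing $\Delta$ with the projection onto the span of the $y_i$ leaves the solution unchanged. So we may assume that $\hat\Delta$ has rank $r\le(N-1)^2$. Let $e^0$ be the free response, and for $k\geq1$ let $e^k$ be the zero-state response to $(\hat\Delta M)^{k-1}\hat\Delta y^0$. The $L_2$-valued function $f(z)=\sum_kz^k\cC e^k$ satisfies $\cJ=\|f(1)\|^2$.

By Cramer's rule on the range of $\hat\Delta$, the function $f$ is a polynomial of degree at most $r$ divided by $\prod_{j=1}^r(1-a_jz)$, where $|a_j|\le\mu$. The scalar functions of this form have the Takenaka--Malmquist orthonormal basis in the Hardy space of the disc \cite{NG}. This basis consists of $1$ and the functions $\sqrt{1-|a_j|^2}/(1-a_jz)$, each multiplied by a finite Blaschke product. Expanding $f$ in it and using the Cauchy--Schwarz inequality gives
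\[
\cJ\le\Big(1+r\,\frac{1+\mu}{1-\mu}\Big)\sum_{k\ge0}\|\cC e^k\|^2 .
\]

It remains to generate the responses $e^k$ causally. Divide time into intervals of length $T$. Let $\varphi_T$ output zero on the first interval. On each later interval, let it output the first $T$ time units of $\Delta$ applied to the input segment from the preceding interval. Then $\varphi_T\in\Xi_0$. By induction on $k$, as $T\to\infty$ the segment of $e$ on $[kT,(k+1)T]$, shifted to the origin, tends to $e^k$ in $L_2$, and $e((k+1)T)\to0$. Hence $\cJ^*\ge\sum_k\|\cC e^k\|^2$, which proves (\ref{ratio}).
\end{proof}

The next theorem shows that every polynomial time method loses a power of the margin, unless P${}={}$PSPACE. Below, $L$ is the bit length of the rational data.

\begin{theorem}\label{T2}
Fix a pinned graph satisfying Assumption~\ref{A2}, and fix $\epsilon\in(0,1)$. It is PSPACE-hard to approximate $\cJ^*(K)$ within $2^{L^{1-\epsilon}}$, or within any constant multiple of $(1-\mu)^{-1/200}$. This holds even when $Q=I$, $R=I$, $\cA$ is Hurwitz and $\|M\|<1$.
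\end{theorem}

\begin{proof}
\emph{Choice of channels.} By Assumption~\ref{A2}, the unit vectors $d_i=D'v_i/|D'v_i|$, $i=1,2$, are independent. They are not orthogonal, because $v_1'\cL v_2=-f_{1,2}$. After changing a sign if necessary, $d_{1,2}=V(\cos\alpha,\pm\sin\alpha)'$, where $V'V=I_2$ and $0<\alpha<\pi/4$. Put $\kappa=\tan^2\alpha$. Then $d_1d_1'-d_2d_2'$ and $d_1d_1'+d_2d_2'$ are nonzero multiples of $V\Sigma_1V'$ and $V\Sigma_2V'$.

Fix $\lambda_*\notin\{\lambda_1,\lambda_2\}$. Here $\lambda_*=0$ will do, and Theorem~\ref{T3} uses another value. Since $\lambda_1$ and $\lambda_2$ are simple, Lagrange interpolation gives algebraic numbers $\alpha_{ij}$ with
\begin{equation}\label{interp}
-D'(H-\lambda_*I)\sum_{j=0}^{N-1}\alpha_{ij}H^jD=V\Sigma_iV',\qquad i=1,2 .
\end{equation}

\emph{The agent.} We describe the error dynamics of one agent. Its control input is $\hat u=-u=(\hat u_1,\dots,\hat u_N)$, with blocks in $\Re^{2m}$. Its coupling input $\omega$ consists of the first $2m$ coordinates of its component of $-(D\otimes I)\xi$. Let
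\begin{gather*}
h\dot\zeta_0=-\zeta_0+\omega,\qquad h\dot\zeta_j=-\zeta_j+\hat u_j\quad(1\le j<N),\qquad \dot\zeta_N=-\delta\zeta_N,\\
\psi=\zeta_N+\sum_{j=0}^{N-1}(1+hs)^{j+1-N}(\alpha_{1j}F_1+\alpha_{2j}F_2)\zeta_j,\qquad
h\dot z=-z+\hat u_N-\lambda_*\psi .
\end{gather*}
Let $\zeta$ collect the $\zeta_j$ and the states of the filters that define $\psi$. The gain is $K_0\zeta=(\zeta_0,\dots,\zeta_{N-2},\psi)$. In the mode of $H$ with eigenvalue $\lambda$ we have $\hat u=\lambda K_0\zeta$, so the transfer function from $\omega$ to $z$ is
\[
(\lambda-\lambda_*)\,\Theta\sum_j\lambda^j(\alpha_{1j}F_1+\alpha_{2j}F_2).
\]

We use the same letters for vectors stacked over the network. Choose $z(0)$ and $\zeta_N(0)$ in $\mathrm{span}(v_1,v_2)\otimes\Re^{2m}$ with
\[
(D'\otimes I)z(0)=(V\otimes I)\bar y^0(0),\qquad ((H-\lambda_*I)\otimes I)\zeta_N(0)=(1-h\delta)z(0),
\]
and set the other initial values to zero. Call this initial state $\bar e$. Its free response is $\ee^{-\delta t}\bar e$.

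Consider first the \emph{ideal network}, in which $\varphi$ sees only $z$. By (\ref{form}) and (\ref{interp}), its loop is the loop of Lemma~\ref{L3}(a), embedded isometrically by $V\otimes I$. The agent equations also give
\begin{equation}\label{compare}
\|y\|\le C(\|u\|+1),\qquad \|z\|+\|u\|\le C(\|y\|+\delta^{-1/2}).
\end{equation}
Since $\Theta$ is a causal contraction, Lemma~\ref{L1}(a) allows us to apply Lemma~\ref{L3}(b) to the input $\Theta\xi$. The worst-case cost is therefore at least $c\delta^{-5}$ for connected instances, and at most $C\delta^{-5}/\Lambda$ otherwise.

\emph{Scaling and rounding.} Take $(z,\epsilon_1\zeta)$ as the agent's state, so that $\varphi$ sees all of it, as (\ref{loop}) requires. Round the coefficients above and the entries of $\bar e$ to rationals, with accuracy $\epsilon_1$.

Call a number \emph{moderate} if it is at most $\Lambda^{\mathrm{poly}(\ell)}$. In the coordinates $(z,\zeta)$, the matrix $\cA$ has moderate entries and is block triangular, with diagonal blocks $-I/h$, $-\delta I$ and $S-I$. The scaling and rounding thus change all transfer functions in $H_\infty$, and all free responses in $L_2$, by a moderate multiple of $\epsilon_1$. By (\ref{loss}), the ideal network has $\|(I-M(I\otimes\varphi))^{-1}\|\le2\delta^{-2}$ for every $\varphi$. We can therefore choose $1/\epsilon_1$ moderate so that $\|M\|\le1-\delta^2/4$ and the closed loop signals change by at most $1$ in $L_2$, uniformly over $\Xi_0$.

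The costs in the two cases still differ by a factor of at least $c\Lambda$. The data are computable in polynomial time and have length $L\le\mathrm{poly}(\ell)\log\Lambda$. Taking $\log_2\Lambda$ to be a high enough fixed power of $\ell$ gives $c\Lambda>2^{L^{1-\epsilon}}$. Finally $1-\mu\ge\Lambda^{-168}/4$, so $(1-\mu)^{-1/200}=o(\Lambda)$. Either approximation would thus decide connectivity.
\end{proof}

A designer could hope to avoid Theorem~\ref{T2} by choosing another gain. To exclude this, we modify the agent so that every competitive gain is close to the one above. Let $\mathcal G_5$ be the triangle on nodes $1,2,3$ with the additional edges $\{2,4\}$ and $\{3,5\}$, pinned only at node $1$.

\begin{theorem}\label{T3}
Fix $\epsilon\in(0,1)$. On the graph $\mathcal G_5$ it is PSPACE-hard to approximate $\cJ_{\rm opt}$ within $2^{L^{1-\epsilon}}$, even when a gain with $\mu<1$ is supplied with the data.
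\end{theorem}

\begin{proof}
The reflection of $\mathcal G_5$ splits $\Re^5$ into symmetric and antisymmetric vectors. On the antisymmetric vectors $H=\cL$, with eigenvalues $(5\pm\sqrt{13})/2$. Let $\lambda_*$ be the larger one and $v_*$ its eigenvector. On the symmetric vectors, $\cL$ has eigenvalues $0$ and $(5\pm\sqrt5)/2$, all below $0.85\lambda_*$. There $H$ is tridiagonal, with the irreducible characteristic polynomial $\lambda^3-6\lambda^2+8\lambda-1$. As for a chain, Assumption~\ref{A2} holds with $v_1,v_2$ symmetric.

\emph{The agent.} Start from the rounded construction of Theorem~\ref{T2} with this $\lambda_*$. Put $\tilde u=\hat u-\lambda_*K_0\zeta$, and let $\Gamma=\diag[1,2,\dots]$ have the size required by the context. Let $\omega_b$ be a further block of the coupling input, of the same dimension as $\zeta$. Add $\epsilon_1\omega_b$ to $\dot\zeta$, modify the equation for $z$, and add states $o$ and $b$:
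\[
h\dot z=-(I+\epsilon_1\Gamma)z+\tilde u_N,\qquad
\dot o=-\Gamma o+\epsilon_1\tilde u,\qquad
\epsilon_3\dot b=-b+(1-\epsilon_2)\omega_b/\lambda_* .
\]
Write $\eta=(z,o)$. The agent's state is $(\eta,b,\epsilon_3\zeta)$, but we express gains and initial states in the coordinates $(\eta,b,\zeta)$. The initial state is $\bar e$, extended by zeros, with $1/\epsilon_2$ added to every coordinate of $\eta$ in every agent. It is symmetric. Take $R=I$ and $Q=\epsilon_3I$, and round $\lambda_*$ in these equations to accuracy $\epsilon_3$.

The numbers $1/\epsilon_1\ll1/\epsilon_2\ll1/\epsilon_3$ are moderate and are chosen in this order. Below, $C_1$ denotes moderate bounds that may depend on $\epsilon_1$, but not on $\epsilon_2$, $\epsilon_3$ or the gain. The ideal network now consists of the previous one and, in parallel, the loop from $\omega_b$ to $b$.

\emph{The supplied gain.} Let $K^\circ=(0,0,K_0)$. Both $H$ and $\cL$ preserve $\mathrm{span}(v_*)$ and $v_*^\perp$, so $M$ splits into two orthogonal blocks. In the mode $v_*$ we have $\tilde u=0$ up to rounding, and the gain of this block is at most $1-\epsilon_2+C_1\epsilon_3<1$. On $v_*^\perp$ the loop through $b$ has gain below $0.85$, and the perturbation argument of Theorem~\ref{T2} applies. Hence $\mu(K^\circ)<1$.

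\emph{Instances that are not connected.} Use $K^\circ$. The response to the added initial state is the same in all agents and involves only $\eta$. It therefore affects neither $y$ nor $u$. The entire state cost is at most $1$, by the choice of $\epsilon_3$.

In the ideal network, let $\xi_b,y_b$ be the input and output of the loop through $b$. They are symmetric, so they also have two channels, given by $V$. Let $E$ be formed from the input and output of the two-channel system, as before. Lemma~\ref{L1}(a) and the gain bound give
\[
E_{ii}(t)+\|y_{b,i}\|_t^2-\|\xi_{b,i}\|_t^2\ge0,\qquad \|y_b\|_t^2\le\tfrac34\|\xi_b\|_t^2 .
\]
Thus $\tr E\ge\frac14\|\xi_b\|_t^2$ and $E_{ii}\ge-3\tr E$. Lemma~\ref{L3}(b), (\ref{compare}) and the perturbation argument yield $\cJ_{\rm opt}\le C\delta^{-5}/\Lambda$.

\emph{Connected instances.} Let $K=K^\circ+\tilde K$ be robustly stabilizing, with $\tilde K=(\tilde K_\eta,\tilde K_b,\tilde K_\zeta)$. We show that $\cJ^*(K)\ge c\delta^{-5}$, and may assume that $\cJ^*(K)\le\delta^{-5}$.

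A stable system of gain above one is destabilized by some stable time-invariant contraction \cite[Theorem~9.1]{ZDG}. So the block of $M$ in the mode $v_*$ has gain at most one. In this mode, consider the steady state at frequency $f\in\{0,1\}$, with $\omega=0$ and $\omega_b$ of unit complex amplitude. Then $\lambda_*^2(|\eta|^2+|b|^2)\le1$, while $\lambda_*^2|b|^2\ge1-3\epsilon_2$. Hence $|\eta|\le\sqrt{\epsilon_2}$, and the equation for $o$ gives $|\tilde u|\le C_1\sqrt{\epsilon_2}$.

Let $A_*$ be the Hurwitz block triangular matrix that governs $\zeta$ when $\tilde u=0$. Up to errors of size $C_1\sqrt{\epsilon_2}$,
\[
b=\omega_b/\lambda_*,\qquad \zeta=\epsilon_1(\ii fI-A_*)^{-1}\omega_b,\qquad \tilde u=\lambda_*\tilde K(\eta,b,\zeta).
\]
Therefore
\[
\big|\tilde K_b/\lambda_*+\epsilon_1\tilde K_\zeta(\ii fI-A_*)^{-1}\big|\le C_1\sqrt{\epsilon_2}\,(1+|\tilde K|),\qquad f=0,1 .
\]
By the resolvent identity, the difference of the two resolvents has an inverse of moderate norm. Subtraction gives
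\begin{equation}\label{force1}
|\tilde K_b|+|\tilde K_\zeta|\le C_1\sqrt{\epsilon_2}\,(1+|\tilde K|).
\end{equation}

Next run the network with $\varphi=0$. Then $\|u\|^2\le\delta^{-5}$, $b=0$ and $\|\zeta\|\le C_1$. Also $\|\eta-\epsilon_2^{-1}\mathbf 1\otimes\eta^0\|\le C_1$, where the coordinates of $\eta^0$ are decaying exponentials with the distinct rational rates $(1+j\epsilon_1)/h$ and $j$, $j=1,2,\dots$. Their Gram matrix is nonsingular and rational, so by Cramer's rule its inverse has norm at most $C_1$. The identity $\hat u=(H\otimes K)e$ now gives
\begin{equation}\label{force2}
|\tilde K_\eta|\le C_1\|\tilde K_\eta\eta^0\|\le C_1\epsilon_2(1+|\tilde K|).
\end{equation}
For small $\epsilon_2$, (\ref{force1}) and (\ref{force2}) imply $|\tilde K|\le C_1\sqrt{\epsilon_2}$.

Keep $\varphi=0$ until time $1/\delta$. The state $\zeta_N$ is unaffected by the control, and $b=0$. Under $K^\circ$ the remaining dynamics are block triangular, with eigenvalues of real part at most $-1$. Under $K$ their transition matrix is thus bounded by a moderate multiple of $\ee^{-t/2}$, uniformly in the $\epsilon_i$. Since $\ee^{-1/(2\delta)}$ is negligible against every moderate number, the added initial state has decayed by then. The choice of $\epsilon_1$ and $\epsilon_2$ makes $e(1/\delta)$ equal to $\ee^{-1}\bar e$ within any prescribed inverse moderate accuracy.

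From that time on, apply the operator of Lemma~\ref{L3}(a), with input $z$ and output in the block $\omega$. The trajectory stays symmetric. The perturbation argument on $v_*^\perp$ and (\ref{compare}) give $\cJ^*(K)\ge\|u\|^2\ge c\delta^{-5}$.

The values of $\cJ_{\rm opt}$ in the two cases differ by a factor of at least $c\Lambda$, and again $L\le\mathrm{poly}(\ell)\log\Lambda$. The proof ends as in Theorem~\ref{T2}.
\end{proof}

These theorems also limit nonconvex methods. Suppose that bounds of the stated accuracy always had certificates of polynomial length that can be checked in polynomial time. Then nonconnectivity would belong to NP, and NP would equal PSPACE.

\section{Example}

We show, with no complexity assumption, that the order $1/(1-\mu)$ in (\ref{ratio}) is attained on every graph, and that optimizing the gain does not remove the loss. Let $\lambda$ be the largest eigenvalue of $\cL$, with unit eigenvector $v$. For $0<\epsilon\le1/2$ and $\gamma=1-\epsilon$, take
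\[
A=\begin{bmatrix}-1/\epsilon&2/\epsilon^2&-1/\epsilon^2\\0&-1&1\\0&0&-1\end{bmatrix},\quad
B_2=\frac\gamma\lambda\begin{bmatrix}1/\epsilon&0&0\\-\epsilon&0&0\\0&0&0\end{bmatrix},\quad
e(0)=v\otimes\begin{bmatrix}0\\0\\\epsilon\end{bmatrix},
\]
with $B_1=Q=I$ and $R=\rho I$. Since $B_1=I$, the LMIs of \cite{CU13} are feasible with large multipliers and small $Y$.

For $K=0$ we have $e=v\otimes\varepsilon$, where $\varepsilon=(z,\epsilon w,\epsilon\ee^{-t})$. Let $\phi=(\varphi\varepsilon)^{(1)}$ and $p=\gamma\phi+\ee^{-t}$. Then
\[
\dot w=-w+p,\qquad \epsilon\dot z=-z+2w-p .
\]
The loop gain is $\mu=\gamma\sqrt{1+\epsilon^2}$, so $\epsilon/2\le1-\mu\le\epsilon$.

Let $\varphi\in\Xi_0$. We have $\|z\|_t^2\le\|2w-p\|_t^2=\|p\|_t^2-2w(t)^2$ and $\|w\|_t\le\|p\|_t$. Hence $\|\phi\|_t\le\|\varepsilon\|_t$ implies
\[
(1-\mu^2)\|p\|_t^2+2\gamma^2w(t)^2\le2\int_0^t(\dot w+w)\ee^{-s}ds\le4\max_{s\le t}|w(s)| .
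\]
It follows that $|w|\le8$, and then that $\cJ_{\rm opt}\le\cJ^*(0)\le C/\epsilon$.

Without causality we may take $p=\ee^{-t}/(2\epsilon)$. Indeed, in this case
\[
\|\phi\|=\frac{1-2\epsilon}{1-\epsilon}\|p\|\le\frac{\|p\|}{\sqrt{1+\epsilon}}=\|z\|,
\]
so a contraction $\Delta$ of rank one maps $\varepsilon$ to $(\phi,0,0)$. The resulting cost is $J_0\ge c/\epsilon^2$.

With this $\Delta$ in the loop, a control $u\in L_2$ changes $(H^{1/2}\otimes I)e$ by at most $C_\epsilon\|u\|$ in norm, where $C_\epsilon$ does not depend on $\rho$. Choose $\rho\ge C_\epsilon^2$. Every control then has cost at least $J_0/2$, and Theorem~\ref{T1} gives
\[
\bar\cJ(K)\ge\frac{c}{\epsilon^2}\ge\frac c\epsilon\,\cJ^*(0)\ge\frac c\epsilon\,\cJ_{\rm opt}\qquad\text{whenever }\mu(K)<1 .
\]
In particular, all bounds given by Theorems 1 and 2 of \cite{CU13} exceed the optimal cost by a factor that tends to infinity as $\epsilon\to0$.

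\section{Conclusions}

For a given initial state and a fixed graph, the bound of \cite{CU13} can be improved to an LMI bound within $O(1/(1-\mu))$ of the true cost, and this order is exact for constant multipliers. Under Assumption~\ref{A2}, a power of $1/(1-\mu)$ is unavoidable for every polynomial time method, unless P${}={}$PSPACE. On the graph $\mathcal G_5$, the optimal cost is also hard to approximate within an almost exponential factor.

We have not optimized the exponent $1/200$, and the best exponent for efficient methods remains open. So do the complexity of $\cJ^*$ on graphs that violate Assumption~\ref{A2}, such as fully pinned graphs, and the extension of Theorem~\ref{T3} to chains.

\end{document}
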